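# When Logistic Regression Fits into a Sparse Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The classifiers of a discrete Bayesian network form a subset of a logistic regression model. We ask how many parents a network on the same variables needs in order to contain that whole model. The known construction triangulates the interaction graph and so pays for its treewidth. We show that this cost is avoidable on every graph of bounded degree, expanders included. For $k$ classes and maximum degree $\Delta$, one network, with in-degree bounded in terms of $k$ and $\Delta$ alone, reproduces every classifier in the model exactly. Our bound grows very fast with $k$, and we prove that at least exponential growth is necessary. Two relaxations are much cheaper. If the structure may depend on the classifier, $k^2(\Delta+1)^3$ feature parents suffice. If a null set of classifiers may be missed, $(2d+1)\lceil\log_2k\rceil$ suffice on any graph of degeneracy $d$.

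## 1 Introduction

Dropping the sum-to-one constraints from a Bayesian network classifier gives a logistic regression model, its *L-model*, in which the conditional log-likelihood is concave. Wettig et al. [2003] gave a condition on the structure, their Condition 1, under which the constraints can be restored without changing the classifier. For other structures they proposed adding arcs until the condition holds. This amounts to triangulation, and it can turn a network of linear size into one of exponential size.

The added arcs do two jobs. They make room for the original L-model, and they make the enlarged network equal to its own, much larger, L-model. Someone who fits the original L-model and wants a Bayesian network back needs only the first. We ask what that costs by itself.

Our main result (Thm. 1) is that, for a fixed number of classes and an interaction graph of bounded degree, it costs a bounded number of parents per node. The number of features and the treewidth play no role, and no hidden variables are used. The proof spends the freedom that a classifier leaves in the distribution of the features. We add the classes one at a time. Where the new class resembles an old one, it can be normalized exactly. Where it differs from all of them, these differences can be used to cancel the errors of an approximate normalization.

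Our second result (Thm. 2) shows that the bound must be at least exponential in the number of classes. This is the price of serving all classifiers with one structure. A polynomial bound holds for each classifier separately (Thm. 3), and a logarithmic bound holds for almost all of them at once (Thm. 4).

The closest earlier results are those of Wettig et al. [2003] and Roos et al. [2005], who formulate the condition in terms of perfect graphs. Guo et al. [2005] meet the same normalization problem in maximum margin training. Varando et al. [2015] describe the decision functions of networks without V-structures. Varando et al. [2018] show, for two classes, that the logistic model of a graph consists of the classifiers of *undirected* networks on that graph. Converting these to directed networks again calls for triangulation. We know of no earlier bound for general graphs of bounded degree that is independent of the number of features. Borrowed techniques are credited where they are used.

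Section 2 defines the models, and Section 3 examines the cost of Condition 1. The results are stated in Section 4, discussed in Section 5, and proved in Appendix A.

## 2 Bayesian Networks and Logistic Models

The class $Y$ takes values in $\{1,\dots,k\}$, where $k\ge2$. There are $M$ features $X_v$, $v\in V$, with values in $\{0,\dots,n_v-1\}$, where $n_v\ge2$. All probabilities are strictly positive. For a structure $B$ on these variables, $\mathcal M^B$ is the set of *classifiers* $P(y\mid x)$ of distributions that factorize along $B$.

Let $G$ be an undirected graph on $V$. The logistic model $\mathcal M^G$ consists of the classifiers

$$P(y\mid x)=\frac{\psi_y(x)}{\sum_{y'}\psi_{y'}(x)},\qquad \psi_y(x)=\exp\sum_{C}\beta_{y,C}(x_C),\tag{1}$$

where $C$ ranges over the cliques of $G$ and the parameters $\beta$ are arbitrary reals. We write $\psi(x)$ for the vector $(\psi_1(x),\dots,\psi_k(x))$. Vectors are multiplied and divided componentwise.

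The *interaction graph* of $B$ joins two features if both are parents of $Y$, or if both lie in the family of one child of $Y$. (A family is a node together with its parents.) For this graph, the L-model $\mathcal M^L$ of $B$ satisfies $\mathcal M^B\subseteq\mathcal M^L\subseteq\mathcal M^G$.

Call a structure *augmented* if $Y$ is a parent of every feature. Its *width* is the largest number of feature parents of a node. An augmented structure represents (1) if and only if there are distributions $P_1,\dots,P_k$ that factorize along its feature arcs and satisfy

$$P_y(x)=c_y\,g(x)\,\psi_y(x)\tag{2}$$

for positive constants $c_y$ and one positive function $g$. The class prior is then proportional to $1/c_y$.

**Remark.** Nothing is lost by considering only augmented structures. In any network, $P(y\mid x)$ is proportional to the product of the tables of $Y$ and its children. Fix $y$ and normalize this product over $x$. The result factorizes along the graph in which the children keep their feature parents, the parents of $Y$ are completely connected, and the other features have no parents. So every $\mathcal M^B$ lies in the model of an augmented structure whose width is at most the maximum in-degree of $B$.

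## 3 The Cost of Condition 1

Condition 1 requires every child of $Y$ to have a parent, either $Y$ or another child of $Y$, whose family contains all its parents.

**Proposition 1.** *If $B'$ is obtained from $B$ by adding arcs and satisfies Condition 1, then its maximum in-degree is at least the treewidth of the interaction graph of $B$.*

*Proof.* Start with the family of $Y$. In topological order, attach the family of each child to the family supplied by the condition. Each attached family brings exactly one new node, so this is a tree decomposition. It covers every edge of the interaction graph. ∎

Expanders of bounded degree have treewidth $\Omega(M)$; see [Grohe and Marx, 2009]. An augmented structure on such a graph, with binary features, has $O(kM)$ parameters. Every completion of it satisfying Condition 1 has $2^{\Omega(M)}$.

**Remark.** The difficulty lies in exact representation. Order the features and let the table of $X_v$ in class $y$ be proportional to $\varepsilon^{[x_v\ne0]}\psi_y(x_{\le v},0)$. Only earlier neighbours are needed as parents, and the classifier tends to (1) as $\varepsilon\to0$. In the limit, however, every nonzero $x$ has probability zero. For positive $\varepsilon$ the normalizing constants leave errors that depend on the class. Passing these on to earlier nodes, as Wettig et al. do, is what produces the triangulation.

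## 4 Main Results

**Theorem 1.** *There is a function $f$ such that, for every $k$ and every graph $G$ of maximum degree at most $\Delta$, some augmented structure $B'$ of width at most $f(k,\Delta)$ satisfies*
$$\mathcal M^G\subseteq\mathcal M^{B'}.$$
*The structure depends only on $G$ and $k$.*

**Corollary 1.** *Fix $k,n,p,q$. Suppose that every node of $B$ has at most $p$ parents, and every feature has at most $q$ children and $n$ values. Then there is a structure $B'$ on the same variables, with $O(M)$ parameters, such that $\mathcal M^B\subseteq\mathcal M^L\subseteq\mathcal M^{B'}$.*

*Proof.* A feature belongs to at most $q+1$ families, so the interaction graph has degree at most $p(q+1)$. ∎

Thus $B'$ can be fixed before any data are seen. Whenever the concave problem over $\mathcal M^L$ has a maximizer, that maximizer is a classifier of $B'$, and its conditional likelihood is at least that of every classifier of $B$. We do not claim that $B'$ retains the arcs of $B$, or that optimizing over all of $\mathcal M^{B'}$ is easy.

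The function $f$ given by our proof is a tower of exponentials of height $O(k)$. It cannot be replaced by a polynomial.

**Theorem 2.** *Let $G$ be 3-regular with girth at least $2k$. Every augmented structure $B'$ with $\mathcal M^G\subseteq\mathcal M^{B'}$ has width at least $2^{\lfloor(k-2)/4\rfloor}$.*

Such graphs exist for every $k$ [Erdős and Sachs, 1963]. No single classifier is responsible for this exponential growth:

**Theorem 3.** *If $G$ has maximum degree at most $\Delta$, each classifier in $\mathcal M^G$ is represented by an augmented structure, depending on the classifier, of width less than $k^2(\Delta+1)^3$.*

Moreover, the classifiers that force the growth form a null set. Outside it we need no bound on the maximum degree.

**Theorem 4.** *Order the nodes of any graph $G$ so that each has at most $d$ earlier neighbours. There is an augmented structure, consistent with this order and of width less than $(2d+1)\lceil\log_2k\rceil$, that represents (1) for all $\beta$ outside a closed set of Lebesgue measure zero.*

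The least possible $d$ is the degeneracy of $G$.

**Example 1.** Take four classes and a 3-regular expander on $M$ features. Condition 1 requires $\Omega(M)$ parents at some node. By Theorem 4, a fixed network with at most 13 feature parents per node represents almost every classifier in $\mathcal M^G$. By Theorem 1, some constant in place of 13 covers all of them.

## 5 Concluding Remarks

For a fixed number of classes, a logistic regression model on a graph of bounded degree always fits into a Bayesian network of bounded in-degree. Triangulation is therefore unnecessary for recovering a network from a fitted L-model of this kind. These are results on expressive power. The constructions may use very small probabilities, and they make no attempt to fit the distribution of the features.

Two questions remain open. The first is the true growth of $f$ in $k$, which we have placed only between an exponential and a tower. The second is exactly which families of graphs of unbounded degree admit a bound like that of Theorem 1. Lemma 3 below gives a necessary condition.

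## A Proofs

Distances and diameters are measured in $G$. We write $|x|$ for the number of nonzero coordinates of $x$.

### Proof of Theorem 1

Here *bounded* means bounded by a function of $k$ and $\Delta$. We first order the features, using the scheduling by distance colourings that is familiar from distributed computing; compare [Ghaffari et al., 2017].

**Lemma 1.** *The features can be numbered $1,\dots,M$ so that, for every $r\ge1$, an increasing sequence whose consecutive nodes are within distance $r$ has at most $L(r)=(\Delta+1)^{r^2}$ terms.*

*Proof.* For each $i\ge1$, greedily choose a colouring $\kappa_i$ with at most $(\Delta+1)^i$ colours in which distinct nodes within distance $i$ differ. Order the nodes lexicographically by $(\kappa_1,\kappa_2,\dots)$, breaking ties arbitrarily. Along a sequence as in the statement, $(\kappa_1,\dots,\kappa_r)$ increases strictly. ∎

Fix this order and fix $\psi$. The *table* of a distribution $P$ at $u$ is $P_u=P(x_u\mid x_{<u})$. We say that $P$ has *range* $r$ if each $P_u$ involves only coordinates within distance $r$ of $u$.

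Our distributions depend on a small $\varepsilon>0$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ refer to $\varepsilon\to0$ and may depend on everything else, including $M$ and $\psi$. Call $P$ *dilute* if $P(x)=\Theta(\varepsilon^{|x|})$ for all $x$. We prove the following by induction on $j\le k$.

> There is a bounded $r_j$, independent of $\psi$, such that for all sufficiently small $\varepsilon$ there are dilute distributions $P_1,\dots,P_j$ of range $r_j$ satisfying (2) for $y\le j$.

The theorem follows by giving each feature as parents $Y$ and all earlier nodes within distance $r_k$.

For $j=1$, take independent features with probability $\varepsilon$ for each nonzero value, and $r_1=1$. Now suppose that $P_1,\dots,P_{j-1}$ have range $r\ge1$, and write $P_{y,u}$ for their tables. *Ancestors* refer to the graph with an arc $u\to v$ whenever $u<v$ are within distance $r$. A node counts as its own ancestor. Set

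$$\rho=rL(r),\quad \lambda=10\rho,\quad D=10k\lambda,\quad m=k(\Delta+1),\quad R=2rm+2D.$$

By Lemma 1, the ancestors of a node lie within distance $\rho$ of it.

Let $\eta_y=\psi_j/\psi_y$, and let $\nu$ be the distribution proportional to $P_y\eta_y$. By (2), $\nu$ is the same for all $y<j$. It is dilute, and it is a product of factors whose sets of variables have diameter at most $2r$. It satisfies (2) for class $j$, but its range may be unbounded.

**Stage 1: the tables of $\nu$.** Reveal the coordinates in order. At *time* $t$, the history $x_{<t}$ is fixed and the nodes $u\ge t$ are *future*. *Step* $t$ reveals $x_t$. A quantity attached to a node is *local* if it is determined by the revealed coordinates within bounded distance of that node. Choices are made by least index.

A future node $v$ is a *$y$-splitter* if $\eta_y$, with the history fixed, depends on $x_v$. By (1), this is determined by the revealed neighbours of $v$. A future node $u$ is *hot* if, for every $y<j$, there is a $y$-splitter within distance $\rho$ of it. Otherwise $u$ is *cold*, and $y(u)$ denotes the least $y$ with no such splitter. The hot set only shrinks with time, and step $t$ changes it only within distance $\rho+1$ of $t$.

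Link two hot nodes if they are within distance $\lambda$. The components are *clusters*. Each cluster is contained in a cluster of every earlier time. We need three facts.

**(F1)** *If $u$ is cold at time $t$, then $\nu_u=P_{y(u),u}$ on all continuations of the history.*

Put $y=y(u)$. As a function of $x_u$, the table $\nu_u$ is proportional to $P_{y,u}\,E_{P_y}[\eta_y\mid x_{\le u}]$. Given $x_{<t}$, the function $\eta_y$ involves only $y$-splitters, and $u$ is an ancestor of none of them. Hence the expectation does not depend on $x_u$.

**(F2)** *If $u$ lies in a cluster $K$ at time $t$, then on continuations of the history $\nu_u$ is a function of the coordinates within distance $2r$ of $K$. This function is determined by $K$ and the history within distance $3\rho$ of $K$.*

By (F1),

$$\prod_{u\text{ hot}}\nu_u=\frac{\nu(x_{\ge t}\mid x_{<t})}{\prod_{v\text{ cold}}P_{y(v),v}}.\tag{3}$$

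Fix the cold coordinates arbitrarily. The left side is then a probability distribution on the hot coordinates, whose successive conditionals are the $\nu_u$. The right side is a constant times a product of factors of diameter at most $2r$, none of which meets two clusters. So the clusters are independent under this distribution, and the law of $x_K$ is proportional to the product of the factors meeting $K$. To identify those factors we need only know the cold nodes $v$ within distance $r$ of $K$, with their $y(v)$. These are determined by the history within distance $r+\rho+1\le3\rho$ of $K$.

**(F3)** *Changing $x_{<u}$ only at distance greater than $2rm$ from $u$ multiplies $\nu_u$ by $1+O(\varepsilon^m)$.*

This is the usual connectedness argument for low-density expansions; see [Scott and Sokal, 2005]. Let $\Psi(x)=\nu(x)\varepsilon^{-|x|}=\Theta(1)$ and

$$Z_a=\sum_{x_{>u}}\Psi(x_{<u},a,x_{>u})\prod_{v>u:\,x_v\ne0}z_v .$$

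For $a\ne0$, the odds of $a$ against $0$ under $\nu_u$ equal $\varepsilon Z_a/Z_0$ evaluated at $z_v=\varepsilon$.

Consider a monomial of degree less than $m$ in the power series of $Z_a/Z_0$, with support $T$. Its coefficient is unchanged if we set $z_v=0$ outside $T$. Let $T_0$ consist of the nodes of $T\cup\{u\}$ reachable from $u$ within that set by steps of length at most $2r$. No factor of $\Psi$ meets both $T_0$ and $T\setminus T_0$, so everything except the factors meeting $T_0$ cancels from the ratio. The coefficient therefore involves the history only within distance $2rm$ of $u$.

Now set all $z_v=z$, and mark the changed history by primes. Then $Z_aZ_0'-Z_a'Z_0$ is a polynomial divisible by $z^m$, with coefficients $O(1)$. All four sums are $\Theta(1)$ at $z=\varepsilon$, and (F3) follows.

**Stage 2: a provisional distribution for class $j$.** Call a cluster *large* if its diameter exceeds $D$, and *small* otherwise. Call it *wide* if its diameter is at least $2k\lambda$. A small cluster may be wide.

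By growing a linked set one node at a time, we see that a node $p$ lies in a large cluster exactly when it belongs to a linked set of hot nodes that has diameter greater than $D$ and lies within distance $D+\lambda$ of $p$. So being in a large cluster is a local property, and likewise for wide clusters.

Define $Q$ by its tables. If at time $u$ the node $u$ is cold or in a small cluster, put $Q_u=\nu_u$. Otherwise let $Q_u$ be $\nu_u$ with the history at distance greater than $2rm$ from $u$ replaced by zeros. By (F1) and (F2), $Q$ has range $R$. By (F3), $W=Q/\nu$ is $1+O(\varepsilon^m)$. Put

$$\delta_t=\frac{W(x_{\le t},0,\dots,0)}{W(x_{<t},0,\dots,0)},\qquad\text{so that}\qquad Q(x)=W(0)\,\nu(x)\prod_t\delta_t.\tag{4}$$

Each $\delta_t$ is $1+O(\varepsilon^m)$. It is local, because $W$ is a product of factors of bounded diameter.

Furthermore, *$\delta_t=1$ unless at time $t$ some large cluster comes within distance $R$ of $t$.* To see this, write $W=\prod_uQ_u/\nu_u$. The factors with $u<t$ do not involve $x_t$. If $u\ge t$ is not in a large cluster at time $t$, it never will be, and its factor is 1. If $u$ is in a large cluster at distance greater than $R$ from $t$, then $Q_u$ does not involve $x_t$, and by (F2) neither does $\nu_u$.

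**Stage 3: collecting the errors.** We claim:

> If $p$ is in a large cluster at time $t$, then some node $q$ within distance $D+\lambda$ of $p$ is in a large cluster at time $t$ and in a wide cluster at time $t+1$. If $p$ is farther than $2D$ from $t$, it is itself still in a large cluster at time $t+1$.

Take a linked set $T\ni p$ as in Stage 2. If $T$ misses the ball of radius $\rho+1$ about $t$, it stays hot, and $p$ stays in a large cluster. This covers the second assertion. Otherwise choose $q\in T$ farther than $D/2$ from $t$, and follow links in $T$ from $q$ towards that ball. The part of the path before its first entry stays hot. Its diameter is at least $D/2-\rho-1-\lambda\ge2k\lambda$, which proves the claim.

We carry the errors as tokens. At step $t$, do the following.

1. If $\delta_t\ne1$, place a token of value $\delta_t$ on a node within distance $R$ of $t$ that is in a large cluster at time $t$.
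2. Move each unsettled token whose node $p$ is not in a large cluster at time $t+1$ to a node $q$ as in the claim.
3. If a small cluster $K$ of time $t+1$ has just received tokens, declare them *settled*, and say that $K$ *closes* at time $t+1$. Let $d_K$ be the product of their values.

Unsettled tokens always lie in large clusters, so all tokens eventually settle. Hence

$$\prod_t\delta_t=\prod_Kd_K,\qquad d_K=1+O(\varepsilon^m),\tag{5}$$

where $K$ ranges over the clusters that close along $x$.

Every closing cluster is small and wide. *Any two are more than $\lambda$ apart.* Indeed, if they close together, they are distinct clusters of that time. If $K'$ closes after $K$, then at the closing time of $K$ it lies inside a large cluster, which is not $K$.

A token moves at step $t$ only if it is within distance $2D$ of $t$, and it then moves at most $2D$. The steps at which it moves thus form an increasing sequence with consecutive terms within distance $6D$. By Lemma 1 it moves at most $L(6D)$ times. So it stays within bounded distance of its origin, and each of its moves is decided locally. It follows that the closing of a cluster $K$ and the number $d_K$ are local.

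**Stage 4: cancelling the errors.** Let $K$ close at time $t$. In this stage all expectations are conditional on $x_{<t}$.

Since $K$ is wide, it contains $j-1$ nodes that are pairwise more than $\lambda$ apart. To find them, follow links between two nodes realizing the diameter, and take the first node at distance at least $2i\lambda$ from the start, for $i=0,\dots,j-2$. These nodes are hot. We can therefore choose a $y$-splitter $v_y$ for each $y<j$, within distance $\rho$ of $K$, so that the $v_y$ are pairwise more than $8\rho$ apart. Define

$$\phi_y=\frac{\nu(x_{v_y}\mid x_{V\setminus v_y})}{P_y(x_{v_y}\mid x_{V\setminus v_y})}-1,\qquad \phi=\prod_{y<j}\phi_y .$$

The function $\phi_y$ involves only coordinates within distance $2r$ of $v_y$. It equals $\eta_y/E_{P_y}[\eta_y\mid x_{V\setminus v_y}]-1$, and so is $O(1)$. Averaging first over $x_{v_y}$, which occurs in no other factor of $\phi$, gives

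$$E_{P_y}\phi=0\qquad(y<j).$$

Under $\nu$, the coordinates $x_{v_y}$ are independent given all the others. Hence $E_\nu\phi=E_\nu\prod_y\chi_y$, where

$$\chi_y=E_\nu[\phi_y\mid x_{V\setminus v_y}]
=\frac{\operatorname{Var}_{P_y}(\eta_y\mid x_{V\setminus v_y})}{E_{P_y}[\eta_y\mid x_{V\setminus v_y}]^2}\ \ge0 .$$

Since $v_y$ is a $y$-splitter, some assignment to its at most $\Delta$ future neighbours makes $\eta_y$ nonconstant in $x_{v_y}$. On that assignment $\chi_y=\Omega(\varepsilon)$, because $P_y$ is dilute. The neighbourhoods are disjoint and $\nu$ is dilute, so these assignments occur together with probability $\Omega(\varepsilon^{\Delta(j-1)})$. Thus $E_\nu\phi=\Omega(\varepsilon^{(\Delta+1)(j-1)})$. By (5) and the choice of $m$, the function

$$g_K=1+\frac{d_K-1}{E_\nu\phi}\,\phi$$

is $1+O(\varepsilon)$, and hence positive for small $\varepsilon$. It satisfies

$$E_{P_y}g_K=1\quad(y<j),\qquad E_\nu g_K=d_K.\tag{6}$$

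Let $U_K$ consist of the future ancestors of the future nodes within distance $3\rho$ of $K$. It contains all future coordinates on which $g_K$ depends. It lies within distance $4\rho$ of $K$, so its only hot nodes are those of $K$. By Stage 3, the sets $U_K$ arising along any $x$ are disjoint.

For $u\in U_K$, the tables $P_{y,u}$ involve no future coordinate outside $U_K$. By (F1) and (F2), the same holds for $\nu_u$. Also $Q_u=\nu_u$, since $u$ is cold or lies in the small cluster $K$. So under each $P_y$, and under $\nu$, the law of $x_{U_K}$ given $x_{<t}$ is the product of the tables on $U_K$. These tables are locally determined, so $g_K$ is local. By (6),

$$g_K\prod_{u\in U_K}P_{y,u}\quad(y<j)\qquad\text{and}\qquad\frac{g_K}{d_K}\prod_{u\in U_K}Q_u$$

are probability distributions on $x_{U_K}$. Factor them by the chain rule, and use the factors as the new tables on $U_K$ for the classes $y<j$ and for class $j$, respectively. At nodes in no $U_K$, keep $P_{y,u}$ and $Q_u$.

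The set $U_K$ and the function $g_K$ are fixed before any node of $U_K$ is revealed. Each new table is therefore a conditional distribution of $x_u$ given $x_{<u}$. It has bounded range, since all its ingredients are local. Multiplying the tables and using (4) and (5), we obtain distributions

$$P'_y=P_y\prod_Kg_K\quad(y<j),\qquad P'_j=Q\prod_K\frac{g_K}{d_K}=W(0)\,\nu\prod_Kg_K .$$

They are dilute, and they satisfy (2) with $g\prod_Kg_K$ in place of $g$. This completes the induction. ∎

### Proof of Theorem 2

The proof has a combinatorial part and an algebraic part. Given an order of $V$, say that $b$ *reaches* $a<b$ in $\ell$ steps if $G$ has a path of length at most $\ell$ between them whose interior nodes all exceed $b$. This is the strong reachability of Kierstead and Yang [2003]. Its exponential growth on regular graphs of large girth is known [Grohe et al., 2018]. We include a short argument for the form we need.

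**Lemma 2.** *If $G$ is 3-regular with girth greater than $6h+3$, then in every order some node reaches at least $2^h$ nodes in $4h+1$ steps.*

*Proof.* Choose $v$ so that the least node $b$ of its ball of radius $h$ is as large as possible. The ball of radius $3h+1$ about $v$ is a tree, which we root at $v$. There are at least $2^h$ nodes $w$ at depth $h$. For each, choose a descendant $w'$ at depth $2h+1$. The ball of radius $h$ about $w'$ consists of proper descendants of $w$. By the choice of $v$, it contains a node less than $b$.

The path from $b$ to that node has length at most $4h+1$. The first node less than $b$ on this path is a proper descendant of $w$, and $b$ reaches it. Different $w$ give different nodes. ∎

**Lemma 3.** *Suppose that $B'$ is augmented and $\mathcal M^G\subseteq\mathcal M^{B'}$. If $b$ reaches $a$ in $k-1$ steps in a topological order of $B'$, then $a$ is a parent of $b$.*

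*Proof.* Let $e(x)$ count the edges of the path at which exactly one endpoint has value zero. Take $\psi_y(x)=y^{e(x)}$, and let $g$ be as in (2). Fix the coordinates before $b$ other than $x_a$. For $x_a=s$ and $x_b=s'$ in $\{0,1\}$, put

$$Z_{ss'}(z)=\sum_{x_{>b}}g(x)z^{e(x)}.$$

If $a$ is not a parent of $b$, then $Z_{00}Z_{11}=Z_{01}Z_{10}$ at $z=1,\dots,k$. Since $e(x)\equiv s+s'\pmod2$, both sides are polynomials in $z^2$ of degree at most $k-1$. They are therefore identical. But at $z=0$ the left side is positive and the right side is zero. ∎

Theorem 2 follows by taking $h=\lfloor(k-2)/4\rfloor$. ∎

### Proof of Theorem 3

Let $\mathcal V$ be the span of all vectors $\psi(x)$. We first show that it is spanned by those with $|x|\le(k-1)(\Delta+1)$. For product distributions, statements of this kind appear in [Chen and Moitra, 2019; Gordon and Schulman, 2021].

By duality, it suffices to show that any nonzero function $F=\sum_y\gamma_y\psi_y$ is nonzero at such an $x$. Choose $x$ of minimal support with $F(x)\ne0$, and suppose that its support contains pairwise nonadjacent nodes $v_1,\dots,v_k$. For $I\subseteq\{1,\dots,k\}$, let $x^I$ be $x$ with the coordinates $v_i$, $i\notin I$, set to zero. By nonadjacency, $\psi_y(x^I)=\psi_y(x^\emptyset)\prod_{i\in I}t_{yi}$ for some numbers $t_{yi}$. Minimality gives

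$$F(x)=\sum_IF(x^I)\prod_{i\notin I}(-t_{ii})=\sum_y\gamma_y\psi_y(x^\emptyset)\prod_i(t_{yi}-t_{ii})=0,$$

a contradiction. So the support has no independent set of size $k$, and has at most $(k-1)(\Delta+1)$ nodes.

Choose a basis of $\mathcal V$ from these vectors. Let $K$ be a nonempty set of at most $k^2(\Delta+1)$ nodes containing the supports of the corresponding $x$, and let $S$ be $K$ together with its neighbours. For an assignment $u$ to $V\setminus S$, put

$$a(x_S,u)=\psi(x_S,u)/\psi(0,u).$$

This depends on $u$ only through the neighbours of $S$. When $x_S$ is supported in $K$, it does not depend on $u$ at all. Call these vectors *inner*, and let $z$ be their sum.

Taking $u=0$ shows that the inner vectors span a space of dimension $\dim\mathcal V$. For any $u$, all the $a(x_S,u)$ lie in $\mathcal V/\psi(0,u)$, which has that same dimension. So they all lie in the span of the inner vectors. Give the other vectors a small positive weight and adjust the weights of the inner ones. This yields

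$$z=\sum_{x_S}w(x_S,u)\,a(x_S,u),$$

where $w>0$ depends on $u$ only through the neighbours of $S$. Hence $P_y(x_S\mid u)=w\,a_y/z_y$ is a conditional distribution for each $y$.

By induction on $M$, represent the classifier $z\,\psi(0,u)$ on $G-S$. Append $S$, factoring $P_y(x_S\mid u)$ by the chain rule. The product satisfies (2). Apart from $Y$, each new family lies within distance 2 of $K$, and so contains at most $k^2(\Delta+1)^3$ features. ∎

### Proof of Theorem 4

Let $b=\lceil\log_2k\rceil$. Divide the order into consecutive blocks $S_1,\dots,S_N$ of size $b$, the last possibly smaller. Let $A_i$ be the set of neighbours of $S_i$ in earlier blocks, so that $|A_i|\le db$. The vector

$$a_i=\frac{\psi(x_{S_1},\dots,x_{S_i},0)}{\psi(x_{S_1},\dots,x_{S_{i-1}},0)}$$

depends only on $x_{S_i}$ and $x_{A_i}$. It equals the all-ones vector $\mathbf 1$ when $x_{S_i}=0$.

Call $\beta$ *regular* if, for every $i<N$ and every $x_{A_i}$, the vectors $a_i$ span $\mathbb R^k$ as $x_{S_i}$ varies. Regular parameters exist. Give the $q$th node $v$ of each block, $q=0,\dots,b-1$, the factor $y^{2^q[x_v\neq0]}$, and use no interactions. The $a_i$ then include the Vandermonde vectors $(y^e)_y$ for $0\le e<2^b$. Minors are analytic in $\beta$, so the irregular parameters form a closed null set. (Gordon and Schulman [2021] note this generic rank for product distributions.)

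Let $\beta$ be regular. Put $Z_{N+1}=\mathbf 1$ and

$$Z_i(x_{A_i})=\mathbf 1+\varepsilon_i\sum_{x_{S_i}\ne0}a_i .$$

For each assignment to the earlier blocks, we seek positive scalars $w_i(x_{S_i})$ with

$$\sum_{x_{S_i}}w_i\,a_i\,Z_{i+1}=Z_i.\tag{7}$$

If $Z_{i+1}=\mathbf 1$, a solution is $w_i(0)=1$ and $w_i=\varepsilon_i$ elsewhere. This settles $i=N$. For $i<N$, that system has full row rank, so a positive solution persists when $\varepsilon_{i+1}$ is small enough. There are finitely many assignments, so we can take $\varepsilon_1=1$ and choose $\varepsilon_2,\varepsilon_3,\dots$ in turn. System (7) involves earlier blocks only through $A_i\cup A_{i+1}$, and we choose $w_i$ accordingly.

In class $y$, give $x_{S_i}$ the conditional distribution $w_i\,a_{i,y}Z_{i+1,y}/Z_{i,y}$. After factoring by the chain rule, each node has at most $2db+b-1$ feature parents. The product over the blocks telescopes to

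$$P_y(x)=\frac{\prod_iw_i}{\psi_y(0)\,Z_{1,y}}\;\psi_y(x).$$

Since $A_1$ is empty, $Z_1$ is constant, and this is (2). ∎
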